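\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\title{A Short Derivation of the Asymptotics of a Binary Search Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ specimens is contaminated with probability $p$, independently of the rest. Papanicolaou's binary search scheme identifies the contaminated ones by $T(N)$ group tests, halving every contaminated group and omitting the test of the second half when the first half is clean.

We give a short, self-contained proof of his asymptotic results for $p \sim a/N^{\beta}$, with $a, \beta > 0$ fixed. The main one says that, for $p = a/N$, the expectation of $T(N)$ is $(3a/2)\log_2 N + O(1)$ and its variance is $(9a/4)(\log_2 N)^2 + O(\ln N)$. The proof treats all $N$ and all $p$ together, and it needs neither recursions nor generating functions. It also shows that, for $p \sim a/N$, the ratio $T(N)/\ln N$ converges in distribution to a multiple of a Poisson variable, which answers a question of his.
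\end{abstract}
\textbf{Keywords.} Adaptive group testing; binary search scheme; sums of indicators; Poisson limit; asymptotics.\\\\
\textbf{2020 AMS Mathematics Subject Classification.} 60C05; 60F05; 62P10.

\section{Introduction}
Suppose that specimens labelled $1, \ldots, N$, with $N \geq 2$, have to be screened. We set $\xi_i = 1$ if specimen $i$ is contaminated and $\xi_i = 0$ otherwise. The $\xi_i$ are independent, with $\mathbb{P}\{\xi_i = 1\} = p$, and $q := 1-p$. A set $A$ of specimens is \emph{contaminated} if at least one of its members is, and \emph{clean} otherwise. We write $I_A$ for the indicator that $A$ is contaminated. One \emph{group test}, applied to $A$, reveals $I_A$. Screening by such tests goes back to Dorfman \cite{Do}; for a survey see \cite{A-J-S}.

The \emph{binary search scheme} of Papanicolaou \cite{P1} begins with a test of the whole group $\{1, \ldots, N\}$. Whenever a group $B$ with $|B| \geq 2$ is known to be contaminated, it is split into the group $B'$ of its first $\lfloor |B|/2 \rfloor$ members and the group $B''$ of the others, and $B'$ is tested. If $B'$ is contaminated, then $B''$ is tested too. If $B'$ is clean, then $B''$ is known to be contaminated, and its test is omitted. We denote the total number of tests by $T(N)$. (The omission rule is stated in \cite[Section 2]{P1}. It is not repeated in the informal description in \cite{P2}, but the formulas of that paper incorporate it.)

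The paper \cite{P1} deals with fixed $p$. Its sequel \cite{P2} deals with $p \sim a/N^{\beta}$, where $a, \beta > 0$ are fixed and $N \to \infty$. The main result there (Propositions 1A and 4) is that, for $p = a/N$,
\begin{equation}
\mathbb{E}[T(N)] = \frac{3a}{2}\log_2 N + O(1),
\qquad
\mathbb{V}[T(N)] = \frac{9a}{4}(\log_2 N)^2 + O(\ln N).
\label{main}
\end{equation}

The only earlier derivation of \eqref{main} known to us is that of \cite{P2}. It starts from exact formulas, obtained in \cite{P1} by means of recursions and generating functions, for the case where $N$ is a power of $2$. These formulas are estimated separately for each range of $\beta$, and a general $N$ is then compared with the two neighbouring powers of $2$. For $\beta = 1$ this last step needs a further argument, because the comparison keeps $p$ fixed and therefore changes $Np$. For example, if $N = 3 \cdot 2^m$ and $p = a/N$, the resulting bounds on the expectation are asymptotic to $a \log_2 N$ and $2a \log_2 N$.

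In the present work we prove \eqref{main} directly for general $N$. We charge each contaminated specimen for the tests it would cause if it were the only one. Lemma 1 bounds the effect of this overcounting, and Lemma 2 averages the charges. The outcome is a pair of inequalities valid for all $N \geq 2$ and all $p$, from which every proposition of \cite{P2} can be read off. No result of \cite{P1} or \cite{P2} is used.

The ingredients are familiar. Counting tests through the indicators of contaminated groups is as old as \cite{Do}, and the approximation $1 - q^m \approx mp$ is commonplace in the subject; see also \cite{A-F-F-D} for the mean and variance of nested pooling schemes. The omitted test has a counterpart in Massey's modified tree algorithm for collision resolution \cite{M}. Lemma 2 adapts the usual digit-by-digit estimate of the moments of the binary sum-of-digits function, about whose mean much more is known \cite{De}.

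\section{The expectation and the variance of $T(N)$}
Throughout, $p \in [0,1]$, sums over $i$ run from $1$ to $N$, and
\begin{equation*}
\lambda := Np, \qquad n := \lceil \log_2 N \rceil, \qquad \text{so that} \quad N \leq 2^n < 2N.
\end{equation*}
Our first lemma does not involve the search scheme.

\medskip

\textbf{Lemma 1.} Let $\mathcal{F}$ be a finite list of subsets of $\{1, \ldots, N\}$, repetitions allowed, and let $w(i)$ be the number of its entries that contain $i$. Set $X := \sum_{A \in \mathcal{F}} I_A$ and $D := p^2 \sum_{A \in \mathcal{F}} |A|^2$. Then
\begin{align}
0 &\leq p \sum_i w(i) - \mathbb{E}[X] \leq D,
\label{L1}
\\
0 &\leq p \sum_i w(i)^2 - \mathbb{V}[X] \leq 2D \max_i w(i).
\label{L2}
\end{align}

\smallskip

\textit{Proof}. For integers $0 \leq s \leq t$ we have $q^s - q^t = p\sum_{r=s}^{t-1} q^r$, and each $q^r$ in this sum lies between $1 - pt$ and $1$. Hence
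\begin{equation*}
0 \leq p(t-s) - (q^s - q^t) \leq p^2\, t\, (t-s).
\end{equation*}
We apply this to $\mathbb{E}[I_A] = 1 - q^{|A|}$ and to
\begin{equation*}
\mathrm{Cov}(I_A, I_C) = \mathrm{Cov}(1 - I_A, 1 - I_C) = q^{|A \cup C|} - q^{|A| + |C|},
\end{equation*}
and obtain
\begin{align*}
0 &\leq p|A| - \mathbb{E}[I_A] \leq p^2 |A|^2,
\\
0 &\leq p|A \cap C| - \mathrm{Cov}(I_A, I_C) \leq p^2 \left(|A| + |C|\right) |A \cap C|.
\end{align*}
Summing the first line over $A \in \mathcal{F}$ gives \eqref{L1}, since $\sum_A |A| = \sum_i w(i)$. Summing the second over $A, C \in \mathcal{F}$ gives \eqref{L2}, since $\sum_{A, C} |A \cap C| = \sum_i w(i)^2$ and
\begin{equation*}
\sum_{A, C} \left(|A| + |C|\right) |A \cap C| = 2 \sum_A |A| \sum_{i \in A} w(i) \leq 2 \max_i w(i) \sum_A |A|^2.
\end{equation*}
\hfill $\blacksquare$

\medskip

We now write $T(N) - 1$ as such a sum $X$. Let $\mathcal{P}_0$ consist of the single group $\{1, \ldots, N\}$. Form $\mathcal{P}_{k+1}$ from $\mathcal{P}_k$ by replacing each $B$ with $|B| \geq 2$ by $B'$ and $B''$, and keeping the singletons. For $0 \leq k \leq n$, the partition $\mathcal{P}_k$ has at most $2^k$ groups, each of size at most $2^{n-k}$. In particular, $\mathcal{P}_n$ consists of singletons.

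The scheme splits one of these groups $B$, with $|B| \geq 2$, exactly when $B$ is contaminated, since in that case all groups containing $B$ are contaminated as well. Thus it spends $I_B$ tests on $B'$ and $I_{B'}$ tests on $B''$. Counting the initial test too, we get
\begin{equation}
T(N) = 1 + \sum_{k=0}^{n-1} \ \sum_{B \in \mathcal{P}_k,\ |B| \geq 2} \left(I_B + I_{B'}\right).
\label{rep}
\end{equation}

From now on $\mathcal{F}$ is the list of the sets $B$ and $B'$ appearing in \eqref{rep}, so that $X = T(N) - 1$. Then $w = w_0 + \cdots + w_{n-1}$, where $w_k$ equals $2$ on $B'$ and $1$ on $B''$ for each $B \in \mathcal{P}_k$ with $|B| \geq 2$, and $w_k$ vanishes on the singletons of $\mathcal{P}_k$. The entries of $\mathcal{F}$ coming from $\mathcal{P}_k$ have sizes at most $2^{n-k}$, and these sizes add up to at most $2N$. Therefore
\begin{equation}
\max_i w(i) \leq 2n
\qquad \text{and} \qquad
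D \leq p^2 \sum_{k=0}^{n-1} 2N \cdot 2^{n-k} \leq 8\lambda^2.
\label{D}
\end{equation}
It remains to see that $w$ is close to $3n/2$ on average.

\medskip

\textbf{Lemma 2.} The function $u := w - 3n/2$ satisfies
\begin{equation*}
-3N \leq \sum_i u(i) \leq 0
\qquad \text{and} \qquad
\sum_i u(i)^2 \leq 12 N n.
\end{equation*}

\smallskip

\textit{Proof}. Write $u = u_0 + \cdots + u_{n-1}$ with $u_k := w_k - 3/2$, so that $|u_k| \leq 3/2$. The sum of $u_k$ over a group of $\mathcal{P}_k$ of size $m$ equals $\lfloor m/2 \rfloor - m/2$ if $m \geq 2$, and $-3/2$ if $m = 1$. In either case it lies in $[-3/2, 0]$. Moreover, for $j < k$ the function $u_j$ is constant on that group. Since $\mathcal{P}_k$ has at most $2^k$ groups,
\begin{equation*}
-\frac{3}{2}\, 2^k \leq \sum_i u_k(i) \leq 0
\qquad \text{and} \qquad
\sum_i u_j(i) u_k(i) \leq \frac{9}{4}\, 2^k \quad (j < k).
\end{equation*}
As $\sum_{k<n} 2^k < 2N$, the first claim follows by summation, and
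\begin{equation*}
\sum_i u(i)^2 \leq \frac{9}{4} N n + 2 \sum_{k=0}^{n-1} k \cdot \frac{9}{4}\, 2^k \leq \frac{9}{4} N n + 9 N n \leq 12 N n.
\end{equation*}
\hfill $\blacksquare$

\subsection{The expectation of $T(N)$}

\textbf{Proposition 1.} For all $N \geq 2$ and $p \in [0,1]$,
\begin{equation}
0 \leq 1 + \frac{3}{2} \lambda n - \mathbb{E}[T(N)] \leq 3\lambda + 8\lambda^2.
\label{E}
\end{equation}

\smallskip

\textit{Proof}. By Lemma 2 we have $0 \leq \frac{3}{2}\lambda n - p\sum_i w(i) \leq 3\lambda$. Add this to \eqref{L1} and use \eqref{D}.
\hfill $\blacksquare$

\medskip

Substituting $n = \log_2 N + O(1)$ and $\lambda = Np$ in \eqref{E} gives the following.

\medskip

\textbf{Corollary 1.} Fix $a, \beta > 0$ and let $p \sim a/N^{\beta}$ as $N \to \infty$.

(i) If $\beta = 1$, then $\mathbb{E}[T(N)] \sim \frac{3a}{2} \log_2 N$. If $p = a/N$, then
\begin{equation*}
\mathbb{E}[T(N)] = \frac{3a}{2} \log_2 N + O(1).
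\end{equation*}

(ii) If $\beta > 1$, then $\mathbb{E}[T(N)] - 1 \sim \frac{3a}{2} N^{1-\beta} \log_2 N$.

(iii) If $\beta < 1$, then $\mathbb{E}[T(N)] \leq \left(\frac{3a}{2} + o(1)\right) N^{1-\beta} \log_2 N$.

\medskip

Part (i) is Propositions 1 and 1A of \cite{P2}. Part (ii) sharpens the $O$-estimate of Proposition 2 there. Part (iii) is the upper bound of Proposition 3 there, with a factor $2^{1-\beta}$ removed; we do not claim that it is sharp.

\medskip

\textbf{Remark 1.} For $N = 2^n$, taking expectations in \eqref{rep} gives
\begin{equation*}
\mathbb{E}[T(2^n)] = 1 + \sum_{k=1}^n 2^{n-k}\left(2 - q^{2^k} - q^{2^{k-1}}\right).
\end{equation*}
This is the exact formula of \cite{P1} from which \cite{P2} starts. We mention it only as a check that the scheme analyzed here is the same.

\subsection{The variance of $T(N)$}

\textbf{Proposition 2.} For all $N \geq 2$ and $p \in [0,1]$,
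\begin{equation}
\left| \mathbb{V}[T(N)] - \frac{9}{4} \lambda n^2 \right| \leq \left(12\lambda + 32\lambda^2\right) n.
\label{V}
\end{equation}

\smallskip

\textit{Proof}. By \eqref{L2} and \eqref{D}, the variance differs from $p\sum_i w(i)^2$ by at most $32\lambda^2 n$. By Lemma 2, the quantity
\begin{equation*}
p\sum_i w(i)^2 - \frac{9}{4}\lambda n^2 = 3np \sum_i u(i) + p \sum_i u(i)^2
\end{equation*}
lies between $-9\lambda n$ and $12 \lambda n$.
\hfill $\blacksquare$

\medskip

The same substitution as before, now in \eqref{V}, completes the proof of \eqref{main}.

\medskip

\textbf{Corollary 2.} Fix $a > 0$ and $\beta \geq 1$, and let $p \sim a/N^{\beta}$ as $N \to \infty$. Then
\begin{equation*}
\mathbb{V}[T(N)] \sim \frac{9a}{4} N^{1-\beta} (\log_2 N)^2.
\end{equation*}
If $p = a/N$, then
\begin{equation*}
\mathbb{V}[T(N)] = \frac{9a}{4} (\log_2 N)^2 + O(\ln N).
\end{equation*}

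\medskip

This contains Propositions 4 and 5 of \cite{P2} and the extensions stated after them. Together with Corollary 1(ii), it shows that $T(N) \to 1$ in $L_2$ when $\beta > 1$.

\medskip

The paper \cite{P2} ends by asking for the limiting distribution of $T(N)/\ln N$ when $p = a/N$. Our two lemmas settle this as well.

\medskip

\textbf{Proposition 3.} Fix $a > 0$ and let $p \sim a/N$. Then, as $N \to \infty$,
\begin{equation*}
\frac{T(N)}{\ln N} \ \longrightarrow \ \frac{3}{2 \ln 2}\, \Pi_a
\qquad \text{in distribution},
\end{equation*}
where $\Pi_a$ is a Poisson random variable with mean $a$.

\smallskip

\textit{Proof}. Set $K := \sum_i \xi_i$ and
\begin{equation*}
S := \sum_i w(i)\xi_i = \frac{3n}{2} K + \sum_i u(i) \xi_i.
\end{equation*}
Since $I_A \leq \sum_{i \in A} \xi_i$, we have $X \leq S$. Hence $\mathbb{E}|S - X| \leq 8\lambda^2$ by \eqref{L1} and \eqref{D}. By the Cauchy--Schwarz inequality and Lemma 2,
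\begin{equation*}
\mathbb{E}\left| T(N) - 1 - \frac{3n}{2} K \right| \leq 8\lambda^2 + p \sum_i |u(i)| \leq 8\lambda^2 + \lambda \sqrt{12 n}.
\end{equation*}
As $\lambda \to a$, it follows that $T(N)/n - 3K/2 \to 0$ in $L_1$. Finally, the binomial variable $K$ converges in distribution to $\Pi_a$, and $n/\ln N \to 1/\ln 2$.
\hfill $\blacksquare$

\end{document}
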